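# Decision Making in Changing Environments with Bounded Recall: The Optimal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with discount factor $\delta$ and no prior wants to do almost as well as each of $N$ experts after every history. Payoffs lie in $[0,1]$, and the environment may react to her past actions. She knows the date but sees only the last $m$ periods of play, including her own actions. For $N\ge3$ we determine, up to absolute constants, the smallest error she can guarantee in the worst case over decision problems and experts. It is $\min\{1,\sqrt{(1-\delta)\ln N}+\psi(N,m)\}$, where

$$
\psi(N,m)=\frac Nm\ln\frac{e\sqrt m}{N}\ \text{ if }N\le\sqrt m,\qquad
\psi(N,m)=\sqrt{\frac1m\ln\frac{eN}{\sqrt m}}\ \text{ if }N>\sqrt m .
$$

If no two experts ever recommend the same action, then for all $N\ge2$ the term $\psi$ is replaced by $\sqrt{\ln(1+N/m)/m}$, and the date is not needed. These results strengthen the main theorem of Schlag and Zapechelnyuk (2009) and answer their question about bounded recall.

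**Keywords:** experts, bounded recall, sequential $\varepsilon$-optimality, regret.

## 1 Introduction

People and organizations seldom keep complete records. Files are deleted and staff move on, so a choice among advisers must often rest on recent evidence. Yet a recent file also shows what was recently decided, and those decisions were informed by older files. We ask how much of the lost evidence can be recovered this way, and at what cost.

The setting is that of Schlag and Zapechelnyuk (2009), henceforth SZ. A decision maker (Agent) repeatedly faces an arbitrary environment (Nature) and is advised by $N$ experts. Her strategy is *sequentially $\varepsilon$-optimal* if, after every history, her expected discounted future payoff is at most $\varepsilon$ below that of each expert. The main theorem of SZ provides such a strategy for a patient Agent, with $\varepsilon$ of order $\sqrt N(1-\delta)^{1/4}$. Their strategy depends on the entire past, and they leave open whether bounded recall can achieve the objective.

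We show that it can, and we find the order of the smallest error for every length of recall $m$, every $\delta$ and every $N\ge3$, assuming that Agent knows the date. For fixed $N$ this order is

$$\sqrt{1-\delta}+\frac{\ln m}{m}.$$

Our results differ from earlier work in three respects.

The first is the objective. Zapechelnyuk (2008) shows that better-reply rules can fail under bounded recall, and Lehrer and Solan (2009) construct bounded-recall strategies with almost no regret. Both concern long-run averages. With unlimited recall, bounds that hold from every starting date come from the literature on tracking and adaptive regret (Herbster and Warmuth, 2001; Cesa-Bianchi et al., 2012; see Yang et al., 2026, for discounting of the past). The term $\sqrt{(1-\delta)\ln N}$ is within reach of those methods. Our contribution is its exact trade-off with recall.

The second is the rate. The closest result is due to Schneider and Vodrahalli (2024). They show that the optimal average regret is of order $\sqrt{(\ln N)/m}$ when only the last $m$ payoff vectors are recalled. A history in SZ also contains Agent's own actions. We show that these reduce the cost of bounded recall to $\psi(N,m)$, which is of smaller order than $1/\sqrt m$ whenever $N=o(\sqrt m)$. We also show that no further reduction is possible, even of the logarithmic factors.

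The third is the role of agreement among experts. If experts never agree, each action reveals whom Agent followed, and she can do better by imitating her own past choices. The cost of bounded recall then falls from order $(\ln m)/m$ to $1/m$ for fixed $N\ge3$, and from $m^{-1/2}$ to $m^{-3/4}$ for $N=\sqrt m$.

Several ingredients are borrowed. Recording information in one's own actions is an old device (Lehrer, 1988; Lehrer and Solan, 2009). Our updating rule is mirror descent with a shifted entropy, as in Buchbinder et al. (2012). Averaging over restarts comes from Schneider and Vodrahalli (2024), and linearly increasing weights are used to remove a logarithm by Lacoste-Julien et al. (2012). Peng and Zhang (2023) and Peng and Rubinstein (2023) bound the number of bits of memory that a learner needs, using adversaries who hide good experts and attack the learner's play. Our Nature does this too. Their bounds do not apply directly here, since Agent's record contains all recommendations and states of $m$ periods.

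Section 2 gives an example and Section 3 the model. Section 4 states the main result. Section 5 explains why its bound cannot be improved, Section 6 treats experts who never agree, and Section 7 concludes. Proofs are in Appendix A.

## 2 Motivational Example

An office forecasts Rain or Sun and earns 1 for each correct forecast. It consults four forecasters and deletes its files after $m$ periods. Over time it forms weights that express its trust in each forecaster.

Suppose that three of the forecasters agree for $m$ periods in a row. Neither their performance nor the office's acceptance of their advice now says anything about their relative merits. What the office had learned about them is lost.

The office can prevent this by using a few forecasts as a note to its future self. It draws 1,000 names at random according to its weights and encodes the four counts in 28 forecasts. It then resumes learning from the encoded weights, and writes a new note before the old one is deleted. Each note costs at most 28 mistakes, plus a small loss from rounding.

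Let $1-\delta=10^{-6}$. Proposition 1 below gives an error of at most $0.032$ for $m=1{,}000$ and at most $0.0044$ for $m=10{,}000$. For four experts and this discount factor, SZ report a bound of $0.0898$ with unlimited recall.

## 3 Preliminaries

A *decision problem* consists of a set of actions $A$, a set of states $\Omega$ and a measurable bounded payoff function, normalized so that $u:A\times\Omega\to[0,1]$. We assume that $A$ has at least two elements.

In period $t=1,2,\dots$ each expert $j\in\{1,\dots,N\}$ recommends an action $a_t^j$. Agent sees the recommendations and chooses $a_t$, while Nature simultaneously chooses $\omega_t$. The *record* of the period is $(a_t,a_t^1,\dots,a_t^N,\omega_t)$, and the history $h_t$ lists the records up to $t$. The strategies of Nature and of the experts are arbitrary, possibly randomized, functions of the history. Agent does not know them.

A strategy of Agent has *recall $m$* if her mixed action depends only on the date, the current recommendations and the last $m$ records. It is *stationary* if it does not depend on the date.

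Write $x_t(j)=u(a_t^j,\omega_t)$ and $r_t(j)=x_t(j)-u(a_t,\omega_t)$. A strategy is *sequentially $\varepsilon$-optimal* with respect to given experts if

$$
E\Big[(1-\delta)\sum_{t\ge t_0}\delta^{t-t_0}r_t(j)\,\Big|\,h_{t_0-1}\Big]\le\varepsilon \tag{1}
$$

for every strategy of Nature, every $j$, every $t_0$ and every history, including histories of probability zero. This is the form of the objective that SZ establish in their Appendix A. In particular, experts are evaluated at the states that actually occur. If no experts are specified, (1) must hold for every set of $N$ experts.

Let $\varepsilon^*(N,m,\delta)$ be the infimum of those $\varepsilon$ for which every decision problem has a sequentially $\varepsilon$-optimal strategy with recall $m$.

Two problems serve for lower bounds.

- In the *forecasting problem*, $A=\Omega=\{0,1\}$, and $u(a,\omega)$ is 1 if $a=\omega$ and 0 otherwise.
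- In the *constant-expert problem*, $A=\{1,\dots,N\}$, $\Omega=\{0,1\}^N$, $u(a,\omega)=\omega(a)$, and expert $j$ always recommends $j$.

We write $f\gtrsim g$ if $f\ge cg$ for an absolute constant $c>0$, and $f\asymp g$ if also $g\gtrsim f$. The set of probability vectors over experts is $\Delta$, with vertices $\mathbf e_j$.

## 4 Conditioning on the Recent Past

Agent will hold weights $y\in\Delta$. For $\eta>0$ and a payoff vector $x$, define updated weights $T_\eta(y,x)$ by

$$
T_\eta(y,x)(j)=\Big[c\,\big(y(j)+\tfrac1N\big)e^{\eta x(j)}-\tfrac1N\Big]_+ , \tag{2}
$$

where $c>0$ makes the coordinates sum to one.

Fix positive integers $L$ and $M$, and let $B=\lceil\log_2\binom{M+N-1}{M}\rceil$. Using two fixed actions as symbols, assign a distinct string of length $B$ to each frequency vector that can arise from $M$ draws of experts. The *note-taking strategy* divides time into cycles of $L$ learning periods followed by $B$ writing periods.

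**Learning.** Agent's initial weights are the frequency vector encoded by her preceding $B$ actions. If there is none, they are uniform. In each learning period she follows expert $j$ with probability $y_t(j)$ and then sets $y_{t+1}=T_\eta(y_t,x_t)$.

**Writing.** She plays the code of the frequency vector of $M$ independent draws from her final weights. To do this without private memory, she draws each symbol from its conditional distribution given the symbols already written. If those have probability zero, she plays a fixed action.

This strategy has recall $L+2B$. Our main result is that note-taking attains the optimal order of error.

**Theorem 1.** *For all $N\ge3$, $m\ge1$ and $\delta\in(0,1)$,*

$$
\varepsilon^*(N,m,\delta)\asymp\min\Big\{1,\ \sqrt{(1-\delta)\ln N}+\psi(N,m)\Big\},
$$

*where*

$$
\psi(N,m)=\frac{\varphi(N/\sqrt m)}{\sqrt m},\qquad
\varphi(z)=\begin{cases}z\ln(e/z),&z\le1,\\ \sqrt{\ln(ez)},&z>1.\end{cases}
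$$

*The upper bound also holds for $N=2$. The lower bound holds already in the forecasting problem.*

The theorem follows from Propositions 1–4. We first bound the error for given parameters.

**Proposition 1.** *Let $\nu=1-\delta+1/(L+B)$. For a suitable $\eta$, the note-taking strategy is sequentially $\varepsilon$-optimal with*

$$
\varepsilon=\nu B+\sqrt{(1-\delta)\ln(N+1)+2\nu\ln(1+N/M)} . \tag{3}
$$

*The same strategy has this guarantee for every larger discount factor.*

A larger sample makes the note more precise and also longer. The next proposition balances these effects.

**Proposition 2.** *Let $N\ge2$ and $m'=\min\{m,\lfloor1/(1-\delta)\rfloor\}$. Then*

$$
\varepsilon^*(N,m,\delta)\le\sqrt{(1-\delta)\ln(N+1)}+40\,\psi(N,m').
$$

*If $m'<m$, then $\psi(N,m')\le\sqrt{2(1-\delta)\ln(eN)}$.*

## 5 The Role of the Discount Factor and the Length of Recall

The first term in Theorem 1 is the familiar cost of a short horizon (see Cesa-Bianchi and Lugosi, 2006). We include a proof for completeness.

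**Proposition 3.** *Let $N\ge2$. In both the forecasting problem and the constant-expert problem, every sequentially $\varepsilon$-optimal strategy has $\varepsilon\gtrsim\min\{1,\sqrt{(1-\delta)\ln N}\}$, whatever its recall.*

The second term is the cost of forgetting.

**Proposition 4.** *Let $N\ge3$. In the forecasting problem, every sequentially $\varepsilon$-optimal strategy with recall $m$ has $\varepsilon\gtrsim\min\{1,\psi(N,m)\}$, whatever the discount factor.*

In the proof, Nature hides a mixture $\theta$ of experts and alternates between two phases. In the first, the recommendations say nothing about $\theta$, and the mixture forecasts each state with probability one half. Nature punishes any departure from even odds. Each bit that Agent carries through this phase therefore costs her a fixed amount, however it is encoded.

In the second phase, Nature draws decoys that fit Agent's remaining record exactly as well as $\theta$ does. The experts then disagree in a way that separates $\theta$ from the decoys. If Agent carried few bits, the decoys are far from $\theta$, and she pays for not knowing which mixture is the true one.

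**Remark 1.** Fix $N\ge3$ and let $\delta\to1$. By Theorem 1, recall of order $(1-\delta)^{-1/2}\ln\frac1{1-\delta}$ is necessary and sufficient for an error of order $\sqrt{1-\delta}$. Thus the past that Agent must see is much shorter than the future that she cares about.

## 6 The Role of Agreement among Experts

Suppose now that the $N$ recommendations are always distinct, as they are when the benchmarks are the constant actions. Define $\varepsilon^\circ(N,m,\delta)$ like $\varepsilon^*$, but with respect to such sets of experts only.

**Theorem 2.** *For all $N\ge2$, $m\ge1$ and $\delta\in(0,1)$,*

$$
\varepsilon^\circ(N,m,\delta)\asymp\min\Big\{1,\ \sqrt{(1-\delta)\ln N}+\sqrt{\tfrac1m\ln\big(1+\tfrac Nm\big)}\Big\}.
$$

*The upper bound is attained by a stationary strategy that always follows some expert.*

The record now reveals the expert $i_t$ whom Agent followed. Set $i_t=1$ if the record does not identify an expert, and set $i_t=1$ and $x_t=0$ for $t\le0$. Let $n=\lceil m/2\rceil$ and $b_k=2k/(n(n+1))$. Given $\beta>0$, define

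$$
y_t^n=\sum_{l=1}^n b_l\,\mathbf e_{i_{t-n-1+l}},\qquad
y_{t+1}^{k-1}=T_{2\beta/(k-1)}(y_t^k,x_t)\quad(2\le k\le n).
$$

The *self-imitation strategy* draws $i_t$ from $p_t=\sum_{k=1}^n b_ky_t^k$. In words, each period Agent starts a new learner from the weighted frequency of her recent choices. The learner then adapts to payoffs while its influence declines to zero. The strategy is stationary and has recall $2n-1\le m$.

**Proposition 5.** *Suppose that recommendations are always distinct, and let*

$$G=(1-\delta)\ln(N+1)+\frac3{n+1}\ln\Big(1+\frac{4N}{n+1}\Big).$$

*With $\beta=\frac23(n+1)\sqrt G$, self-imitation is sequentially $3\sqrt G$-optimal.*

**Proposition 6.** *Let $N\ge2$. In the constant-expert problem, every sequentially $\varepsilon$-optimal strategy with recall $m$ has $\varepsilon\gtrsim\min\{1,\sqrt{\ln(1+N/m)/m}\}$.*

Theorem 2 follows from Propositions 3, 5 and 6.

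**Remark 2.** If every learner starts from uniform weights instead, the strategy is stationary and applies to arbitrary experts. Its error is $O(\sqrt{(1-\delta+1/m)\ln N})$ for a suitable $\beta$; see Section A.6. This is a weighted version of the rule of Schneider and Vodrahalli (2024). Hence the question of SZ has a positive answer also when Agent does not know the date.

## 7 Discussion and Conclusion

The guarantee of SZ survives bounded recall, and Theorems 1 and 2 say what the restriction costs. We close with the limits of these results.

*Knowledge of the date.* All our lower bounds allow Agent to know the date, and note-taking uses it. By Remark 2, a stationary strategy attains the order in Theorem 1 when $N\ge m$. We do not know whether one does so for all smaller $N$.

*Two experts.* For two experts who may agree, our results place the cost of bounded recall between orders $1/m$ and $(\ln m)/m$. The proof of Proposition 4 needs a third expert to hold the hidden mixture at even odds.

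*Reactions of Nature.* Propositions 4 and 6 use a Nature that responds to Agent's past actions, as the model permits. We do not claim these bounds for exogenous states.

*Constants.* We have not optimized the absolute constants, and those in the lower bounds are small.

## Appendix A: Proofs

### A.1 Three Lemmas

Put $\mu=1/N$. For $y,y'\in\Delta$ let

$$
D(y',y)=\sum_i(y'(i)+\mu)\ln\frac{y'(i)+\mu}{y(i)+\mu}.
$$

Fix an expert $j$ and let $F(y)=D(\mathbf e_j,y)$. This function is convex and nonnegative. It equals $\ln(N+1)$ at every vertex other than $\mathbf e_j$, so $0\le F\le\ln(N+1)$.

**Lemma 1.** *For $y\in\Delta$ and $x\in[0,1]^N$,*

$$\eta(\mathbf e_j-y)\cdot x\le F(y)-F(T_\eta(y,x))+\eta^2/4 .$$

**Proof.** The point $y'=T_\eta(y,x)$ satisfies the Kuhn–Tucker conditions for maximizing the concave function $\eta\,y'\cdot x-D(y',y)$ on $\Delta$. The first-order condition in the direction of $\mathbf e_j$ reads

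$$\eta(\mathbf e_j-y')\cdot x\le F(y)-F(y')-D(y',y).$$

Pinsker's inequality, applied to $(y'+\mu)/2$ and $(y+\mu)/2$, gives $D(y',y)\ge\|y'-y\|_1^2/4$. Hence

$$\eta(y'-y)\cdot x\le\eta\|y'-y\|_1/2\le\eta^2/4+D(y',y).$$

Add the two inequalities. ∎

**Lemma 2.** *(a) If $f$ is the frequency vector of $M$ independent draws from $y$, then*

$$EF(f)\le F(y)+2\ln(1+N/M).$$

*(b) If $i$ is drawn from $p\in\Delta$ and $0<\lambda\le1$, then*

$$EF((1-\lambda)y+\lambda\mathbf e_i)\le(1-\lambda)F(y)+\lambda F(p)+2\lambda\ln(1+\lambda N).$$

**Proof.** Up to a constant, $F$ is a combination of the functions $-\ln(y(i)+\mu)$ with positive coefficients summing to 2. It suffices to treat one coordinate, whose index we drop.

(a) Let $X\sim\mathrm{Bin}(M,y)$, $X'\sim\mathrm{Bin}(M-1,y)$ and $c=M\mu$. Then

$$
E\frac{My}{X+c}\le E\frac{My}{X'+c}=E\Big[\frac{X}{X-1+c};\,X\ge1\Big].
$$

Add $E[c/(X+c)]$ to both ends. The integrand on the right is then 1 when $X=0$, and at most $(X+c)/(X-1+c)\le1+1/c$ otherwise. Thus $E[(y+\mu)/(f+\mu)]\le1+N/M$, and Jensen's inequality gives the claim.

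(b) Let $c=(1-\lambda)y+\mu\ge\mu$, and let $X$ be Bernoulli with mean $p$. Then

$$
\begin{aligned}
E\ln(c+\lambda X)&=\ln c+p\ln(1+\lambda/c)\ \ge\ \ln c+\frac{p\lambda}{c+\lambda}\ \ge\ \ln\Big(c+\frac{p\lambda c}{c+\lambda}\Big)\\
&\ge\ln\Big((1-\lambda)(y+\mu)+\lambda\,\frac{p+\mu}{1+\lambda N}\Big),
\end{aligned}
$$

because $c/(c+\lambda)\ge1/(1+\lambda N)$. Concavity of the logarithm completes the proof. ∎

**Lemma 3.** *Let $\bar r_t\in[-1,1]$ and $R_t=(1-\delta)\sum_{s\ge t}\delta^{s-t}\bar r_s$.*

*(a) If $\sum_{t\le T}\bar r_t\le c_0+c_1T$ for all $T$, then $R_1\le(1-\delta)c_0+c_1$.*

*(b) If $R_t\le\varepsilon$ for all $t$, then $\sum_{t\le T}\bar r_t\le\varepsilon T+2/(1-\delta)$ for all $T$.*

**Proof.** For (a), use $R_1=(1-\delta)^2\sum_{T\ge1}\delta^{T-1}\sum_{t\le T}\bar r_t$. For (b), sum the identity $\bar r_t=R_{t+1}+(R_t-R_{t+1})/(1-\delta)$. ∎

### A.2 Proof of Proposition 1

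Fix any history and consider the next $T$ periods. Put $n=L+B$ and $\ell=\ln(1+N/M)$. At most $B(T/n+1)$ of these periods are writing periods, and each has regret at most 1.

In a learning period the expected regret is $E[(\mathbf e_j-y_t)\cdot x_t]$. Sum Lemma 1 over the learning periods. The values of $F$ telescope, except across notes that lie between two of these periods. There are at most $T/n+1$ such notes. Each is written entirely after the fixed history and so has the prescribed distribution. By Lemma 2(a), it raises $F$ by at most $2\ell$ in expectation.

The first value of $F$ is at most $\ln(N+1)$, whatever the history. The expected total regret is therefore at most

$$
B\Big(\frac Tn+1\Big)+\frac{\ln(N+1)+2\ell\,(T/n+1)}{\eta}+\frac{\eta T}4 .
$$

By Lemma 3(a), the left side of (1) is at most

$$
\nu B+\frac{(1-\delta)\ln(N+1)+2\nu\ell}{\eta}+\frac\eta4 .
$$

This expression decreases in $\delta$, and its minimum over $\eta$ is (3). ∎

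### A.3 Proof of Proposition 2

Write $z=N/\sqrt{m'}$, $\varphi=\varphi(z)$ and $\psi=\varphi/\sqrt{m'}$. Every strategy has error at most 1, so assume $\psi\le1/40$. Let $\ell=\ln(1+N/M)$, and let $\Lambda$ be the logarithm of the number of frequency vectors. Then

$$\Lambda\le\ln\binom{M+N}{M}\le\min\{N\ln(e(1+M/N)),\ M(1+\ell)\}.$$

If $z\le1$, take $M=\lceil m'/N\rceil$. Then $\ell\le z^2\le\varphi^2$ and $\Lambda\le N\ln(3e/z^2)\le3m'\psi$.

If $z>1$, take $M=\lceil1/\psi\rceil\le2/\psi$. Then $\ell\le\ln(1+z\varphi)\le2\varphi^2$ and $\Lambda\le3M\varphi^2\le6m'\psi$.

In both cases $m'\psi\ge1$, so $B\le10m'\psi\le m'/4$. Set $L=m'-2B$. The strategy has recall $m'\le m$, and $\nu\le3/m'$. Hence $\nu B\le30\psi$ and $2\nu\ell\le12\psi^2$, and (3) gives the first claim.

If $m'<m$, then $1/m'\le2(1-\delta)$. Since $\varphi^2\le\ln(eN)$, the second claim follows. ∎

### A.4 Proof of Proposition 3

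Write $I$ for mutual information, $\mathrm{KL}$ for relative entropy and $h$ for binary entropy. For $w\in\mathbb R^n$ let $|w|=\frac1n\sum_t|w_t|$. We use four standard facts (see Cover and Thomas, 2006, for the first three).

**(F1)** $I(X;Y\mid U)\le E\,\mathrm{KL}(P_{Y\mid X,U,U'}\,\|\,P'_{Y\mid U})$ for any further variable $U'$ and any reference law $P'$. Relative entropy adds over periods by the chain rule. A coin with mean $(1+g)/2$ has relative entropy at most $g^2$ from a fair coin.

**(F2)** (Fano.) If $V$ is uniform on $K$ values and is guessed from $Y$ with error probability $\alpha$, then $I(V;Y)\ge\ln K-\alpha\ln(K-1)-h(\alpha)$.

**(F3)** If an event has probability at most $e^{-H}$ under the product of the laws of $X$ and $Y$, its probability under their joint law is at most $(I(X;Y)+\ln2)/H$. This is data processing applied to the indicator of the event.

**(F4)** (Gilbert–Varshamov.) There are $\lceil e^{n/8}\rceil$ *codewords* $c^v\in\{0,1\}^n$ with $|c^v-c^{v'}|\ge1/4$ for $v\ne v'$. They can be chosen greedily, since by Hoeffding's inequality a ball of radius $1/4$ contains at most a fraction $e^{-n/8}$ of all strings.

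In the forecasting problem, let $p_t$ be the probability that Agent plays 1, and let Nature choose state 1 with probability $(1+g_t)/2$. Suppose that $\theta\in\Delta$ puts weight $\pi_t$ on the experts who recommend 1. Then the conditional expectation of $\theta\cdot r_t$ is

$$(\pi_t-p_t)\,g_t. \tag{4}$$

**Lemma 4.** *Consider $n$ consecutive periods. Let $V$ be uniform on $\{1,\dots,K\}$, where $K\ge2$ and $\ln K\le6n$. Let $U$ be independent of $V$. Suppose that $U$ determines the recommendations in these periods and all earlier information that Agent uses in them. Let $\pi\in[0,1]^n$ be a function of $(U,V)$, and let Nature use*

$$g_t=\gamma\,\mathrm{sign}(\pi_t-p_t),\qquad\gamma=\sqrt{\ln K/(6n)}. \tag{5}$$

*Then any guess of $V$ based on $U$ and the play in these periods is wrong with probability at least $1/4$.*

**Proof.** Let $Y$ be the play. Apply (F1) with the reference law in which Agent uses the same strategy and the states are fair coins. Her actions contribute nothing to the relative entropy, so

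$$I(V;U,Y)=I(V;Y\mid U)\le n\gamma^2=\tfrac16\ln K.$$

By (F2), an error probability below $1/4$ requires information at least $\ln K-\frac14\ln(K-1)-h(1/4)$. Since $h(1/4)<0.563$, this exceeds $\frac16\ln K$. For $K=2$ this is a direct calculation, and for $K\ge3$ it follows from $\frac7{12}\ln3>0.563$. ∎

To prove Proposition 3, let $n=\lfloor1/(1-\delta)\rfloor$ and $K=\min\{N,\lceil e^{n/8}\rceil\}$. In the first $n$ periods, expert $v\le K$ recommends the codeword $c^v$, and the others recommend 0. Draw $V$ uniformly, put $\pi=c^V$, and let Nature use (5). Afterwards she uses fair coins.

Guess $V$ by the codeword nearest to $p=(p_1,\dots,p_n)$. A wrong guess implies $|\pi-p|\ge1/8$, so Lemma 4 gives $E|\pi-p|\ge1/32$. We have $\delta^{n-1}\ge1/e$ and $(1-\delta)n\ge1/2$. By (4), the expected discounted regret against expert $V$ is at least $\gamma/(64e)$. Finally, $6\gamma^2\ge\min\{(1-\delta)\ln N,\,1/8\}$.

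In the constant-expert problem, Nature draws a binary state in the same way and pays action $j$ what expert $j$ would have earned above. Here $p_t$ is the total probability of the actions whose forecast is 1. Formula (4) and the proof of Lemma 4 are unchanged. ∎

### A.5 Proof of Proposition 4

Fix a sequentially $\varepsilon$-optimal strategy with recall $m$, where we may take $\varepsilon>0$. We will draw a mixture $\theta\in\Delta$, together with strategies for Nature and the experts, at random before play begins. Condition (1) holds for every realization and every expert. Averaging and applying Lemma 3(b) gives

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}E[\theta\cdot r_t]\le\varepsilon. \tag{6}$$

A *design* with parameters $(K,s,H)$, where $K\ge2$, $\ln K\le6m$, $s>0$ and $H\ge12$, consists of a prior and a rule. The prior is a distribution over mixtures with $\theta(N)=1/2$. The rule assigns to each list of mixtures $(\theta^1,\dots,\theta^K)$ recommendations for $m$ periods and points $w^1,\dots,w^K\in[0,1]^m$.

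Let $\pi^v_t$ be the weight that $\theta^v$ puts on the experts recommending 1 in the $t$-th of these periods. Call position $v$ *separated* if

$$|\pi^v-w^v|\le s\quad\text{and}\quad|w^v-w^{v'}|\ge4s\ \text{ for all }v'\ne v.$$

We require that, for each $v$ and any fixed other entries in the support of the prior, position $v$ fails to be separated with probability at most $e^{-H}$ when $\theta^v$ is drawn from the prior.

Steps 1–3 show that every design yields

$$\varepsilon\ge\frac1{192}\min\Big\{\frac Hm,\ s\sqrt{\frac{\ln K}m}\Big\}. \tag{7}$$

Steps 4 and 5 supply the designs.

**Step 1. The environment.** Draw $\theta$ from the prior, once and for all. Divide time into cycles of $m$ *erasing* periods followed by $m$ *testing* periods.

In erasing periods, expert $N$ recommends 1, all others recommend 0, and Nature uses $g_t=1-2p_t$. By (4), the expected regret against $\theta$ is $(1-2p_t)^2/2$. Let $W$ be the actions and states of the current cycle's erasing periods.

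Next, draw $K-1$ decoys independently from the conditional law of $\theta$ given $W$. Insert $\theta$ among them at an independent uniform position $V$, obtaining a list $\Theta$. In the testing periods the experts make the recommendations assigned to $\Theta$, and Nature uses (5) with $n=m$ and $\pi=\pi^V$. The expected regret in such a period is $\gamma|\pi_t-p_t|$.

The law of $(\theta,W)$ depends only on the decoys of earlier cycles, so this definition is not circular. Moreover, $W$ takes finitely many values. All decoys and positions can therefore be drawn in advance, for each cycle and each value of $W$, using the prior for values of probability zero. Given these draws and $\theta$, the recommendations and $g_t$ are functions of the history, as the model requires.

Expected regret is nonnegative in every period. By (6), some cycle has expected total regret at most $3m\varepsilon$. Fix that cycle.

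**Step 2. Carrying information is costly.** Apply (F1) to $W$, conditioning on everything before the cycle and using the uniform reference law. In each erasing period, the action and the state each contribute at most $(1-2p_t)^2$. Hence

$$I(\theta;W)\le2\sum_{t\text{ erasing}}E(1-2p_t)^2\le12m\varepsilon. \tag{8}$$

**Step 3. Lacking information is costly.** Suppose $\varepsilon\le H/(192m)$, since otherwise (7) holds. Given $W$, the decoys and $V$ are independent of $\theta$. By (8) and data processing, their mutual information with $\theta$ is at most $H/16$. Also $\ln2\le H/16$. By (F3), position $V$ is separated with probability at least $7/8$.

Given $W$, the mixture $\theta$ and the decoys are independent and identically distributed. Therefore $V$ is independent of $U=(W,\Theta)$. Since Agent has recall $m$, she sees no record from before the erasing periods while she is being tested. Thus Lemma 4 applies.

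Guess $V$ by the point $w^v$ nearest to the vector $p$ of her probabilities in the testing periods. With probability at least $1/4-1/8$, the guess is wrong and $V$ is separated. In that event $|p-w^V|\ge2s$, and so $|p-\pi^V|\ge s$. It follows that

$$3m\varepsilon\ge\gamma m\,E|\pi^V-p|\ge\gamma ms/8 .$$

As $24\sqrt6<192$, this proves (7).

**Step 4. A design for few experts.** Let $z=N/\sqrt m$, $\zeta=\min\{z,1\}$ and $k=\lfloor(N-1)/2\rfloor\ge N/4$. Form $k$ disjoint pairs among the first $N-1$ experts. Give pair $i$ the weights $X_i/(2k)$ and $(1-X_i)/(2k)$, where the $X_i$ are independent and uniform on $[0,1]$.

Take $K=2$. Expert $j$ recommends 1 throughout if $\theta^1(j)>\theta^2(j)$, and 0 otherwise. Put $w^v=\pi^v$. Then

$$|w^1-w^2|=\frac1{2k}\sum_i|X_i^1-X_i^2|.$$

With one entry fixed, separation fails only if the other lies in an $\ell_1$-ball of radius $8ks$ in $\mathbb R^k$. The volume of this ball is $(16ks)^k/k!\le(16es)^k$. We may therefore take

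$$s=e^{-13}\sqrt\zeta/16,\qquad H=k\big(12+\tfrac12\ln(1/\zeta)\big).$$

Now $H/m\ge\varphi(\zeta)/(8\sqrt m)$ and $\sqrt\zeta\ge\varphi(\zeta)/2$. Thus (7) gives $\varepsilon\gtrsim\varphi(\zeta)/\sqrt m$. This proves the proposition for $z\le z_0$, where $z_0=4e^{768}$, because $\varphi$ is bounded on $[1,z_0]$ by an absolute constant.

**Step 5. A design for many experts.** Let $z>z_0$, $k=\lceil\sqrt m\rceil$ and $d=\lfloor(N-1)/k\rfloor\ge z/4$. Form $k$ disjoint groups of size $d$ among the first $N-1$ experts. The prior selects one expert from each group, uniformly and independently, and gives him weight $1/(2k)$.

Take $K=\min\{\lfloor\sqrt d\rfloor,\lceil e^{m/8}\rceil\}$ and codewords $c^1,\dots,c^K$ of length $m$. An expert selected by exactly one entry $\theta^v$ recommends $c^v$. All other experts, including expert $N$, recommend 0. Put $w^v=c^v/2$ and $s=1/32$.

Position $v$ is separated unless more than $k/16$ of its selected experts are also selected by other entries. With those entries fixed, this has probability at most

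$$2^k(K/d)^{k/16}\le2^kd^{-k/32}\le d^{-k/64}.$$

So we may take $H=(k\ln d)/64\ge12$. Then $H/m\gtrsim\sqrt{(\ln d)/m}$ and $\ln K\gtrsim\min\{\ln d,m\}$. Since $\ln(ez)\le2\ln d$, inequality (7) gives $\varepsilon\gtrsim\min\{1,\psi(N,m)\}$. ∎

### A.6 Proof of Proposition 5

Let $S_k=b_1+\dots+b_k=k(k+1)/(n(n+1))$, with $S_0=0$, and let $\ell=\ln(1+4N/(n+1))$. Define

$$f_t^k=\frac1{S_k}\sum_{l=1}^kb_l\,\mathbf e_{i_{t-k-1+l}}\qquad(1\le k\le n).$$

Then $f_t^n=y_t^n$ and $S_kf_{t+1}^k=S_{k-1}f_t^{k-1}+b_k\mathbf e_{i_t}$, where the first term is absent for $k=1$. Write $E_t$ for expectation given $h_{t-1}$.

**Step 1. Imitation.** Apply Lemma 2(b) with $\lambda_k=b_k/S_k=2/(k+1)$, multiply by $S_k$, and sum over $k$. Since $\sum_kb_k\lambda_k\le4/(n+1)$, Jensen's inequality gives

$$
E_t\sum_{k=1}^nS_kF(f_{t+1}^k)\le\sum_{k=1}^{n-1}S_kF(f_t^k)+F(p_t)+2\ell. \tag{9}
$$

**Step 2. Learning.** For $k\ge2$, apply Lemma 1 to $y_t^k$ with $\eta_k=2\beta/(k-1)$, and multiply by $S_{k-1}$. Note that $S_{k-1}\eta_k=\beta b_k$ and

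$$\sum_{k=2}^n\frac{S_{k-1}\eta_k^2}4=\frac{\beta^2}{n(n+1)}\sum_{k=2}^n\frac k{k-1}\le\frac{3\beta^2}{2(n+1)}.$$

For $k=1$ use $(\mathbf e_j-y_t^1)\cdot x_t\le1$. Now sum over $k$, using $S_{k-1}=S_k-b_k$ and $\sum_kb_kF(y_t^k)\ge F(p_t)$:

$$
\beta(\mathbf e_j-p_t)\cdot x_t\le\sum_{k=1}^nS_kF(y_t^k)-\sum_{k=1}^{n-1}S_kF(y_{t+1}^k)-F(p_t)+\frac{3\beta^2}{2(n+1)}+\beta b_1. \tag{10}
$$

**Step 3. Summation.** Let

$$\Psi_t=\sum_{k=1}^nS_kF(f_t^k)+\sum_{k=1}^{n-1}S_kF(y_t^k).$$

After every history, $0\le\Psi_t\le\frac{2n+1}3\ln(N+1)$. When we add (9) and (10), the terms $F(p_t)$ cancel, leaving

$$\beta E_tr_t(j)\le\Psi_t-E_t\Psi_{t+1}+2\ell+\frac{3\beta^2}{2(n+1)}+\beta b_1 .$$

By Lemma 3(a), the left side of (1) is at most

$$\frac{2(n+1)G}{3\beta}+\frac{3\beta}{2(n+1)}+b_1=2\sqrt G+b_1 .$$

Finally, $\ell\ge8/(n+9)$ implies $\sqrt G\ge2/(n+1)\ge b_1$. ∎

For Remark 2, use (10) alone, with $F(y_t^n)-F(p_t)\le\ln(N+1)$, and drop the first sum from $\Psi_t$. The bound $2\sqrt G+b_1$ then holds with $\ell$ replaced by $\frac12\ln(N+1)$ in the definition of $G$.

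### A.7 Proof of Proposition 6

**Step 1. The environment.** If $N\ge18m$, let $k=9m$, $d=\lfloor N/k\rfloor$ and $\rho=1$. Otherwise let $k=\lfloor N/2\rfloor$, $d=2$ and $\rho=\sqrt{k\ln2/(18m)}<1$. Put

$$\sigma=\min\{1,\sqrt{(\ln d)/m}\},\qquad\kappa=k\sigma/\rho,\qquad\Gamma=1+2N\rho^2/k.$$

In both cases

$$m\ln\Gamma\le\tfrac k3\ln d,\qquad\kappa^2\ge k,\qquad2N/k\le6\Gamma. \tag{11}$$

To check this, use $\Gamma\le2d+3\le d^3$ in the first case and $N/k\le3$ in the second.

Form $k$ disjoint groups of $d$ experts. Select $V_i$ from group $i$, uniformly and independently. With $\bar y$ the uniform vector in $\Delta$, set

$$\theta=(1-\rho)\bar y+\frac\rho k\sum_i\mathbf e_{V_i}.$$

Let $p_t\in\Delta$ be Agent's mixed action, let $\xi_t=\kappa(\theta-p_t)$, and let $g_t(j)$ be $\xi_t(j)$ truncated to $[-1,1]$. Nature draws the coordinates $\omega_t(j)$ independently, with means $(1+g_t(j))/2$. The expected regret against $\theta$ is $Q_t/(2\kappa)$, where

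$$Q_t=\sum_j\min\{\xi_t(j)^2,|\xi_t(j)|\}.$$

As in (6), the upper limit of the time averages of $EQ_t$ is at most $2\kappa\varepsilon$.

**Step 2. Information in the record.** We have $\|\theta-\bar y\|_2^2\le\rho^2/k$ and $\|\xi_t\|_2^2\le Q_t+Q_t^2$. By Jensen's inequality and (11),

$$
\begin{aligned}
\mathrm{KL}(p_t\|\bar y)&\le\ln\big(1+N\|p_t-\bar y\|_2^2\big)\le\ln\Big(\Gamma+\frac{2N}{\kappa^2}(Q_t+Q_t^2)\Big)\\
&\le\ln\Gamma+\ln(1+6Q_t+6Q_t^2)\le\ln\Gamma+6Q_t .
\end{aligned}
$$

The state has relative entropy at most $\sum_jg_t(j)^2\le Q_t$ from the uniform law. For $t>m$, let $W_t$ be the last $m$ records. By (F1) and (11),

$$I(\theta;W_t)\le\tfrac k3\ln d+7\sum_{s=t-m}^{t-1}EQ_s. \tag{12}$$

**Step 3. Information needed.** Guess $V_i$ by the member of group $i$ with the largest $p_t(j)$. This guess is a function of $W_t$. Let $\alpha_t$ be the expected fraction of wrong guesses. In a group with a wrong guess, either the selected or the guessed expert has $|\xi_t(j)|\ge\kappa\rho/(2k)=\sigma/2$. Thus $EQ_t\ge k\alpha_t\sigma^2/4$.

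Use independence of the $V_i$, (F2), and the bound $h(\alpha)\le\ln\frac54+\alpha\ln4\le(\frac13+2\alpha)\ln d$. These give

$$I(\theta;W_t)\ge k\big(\tfrac23-3\alpha_t\big)\ln d\ge\tfrac{2k}3\ln d-\frac{12\ln d}{\sigma^2}EQ_t .$$

Combine this with (12) and average over $t$. Since $m\le(\ln d)/\sigma^2$,

$$\tfrac k3\ln d\le\frac{19\ln d}{\sigma^2}\cdot2\kappa\varepsilon,\qquad\text{that is,}\qquad\varepsilon\ge\frac{\rho\sigma}{114}.$$

If $N\ge18m$, the claim follows from $1+N/m\le9d+10\le d^5$. Otherwise $\rho\sigma\gtrsim\sqrt N/m\ge\sqrt{\ln(1+N/m)/m}$. ∎

## References

Buchbinder, N., S. Chen, J. Naor and O. Shamir (2012). Unified algorithms for online learning and competitive analysis. *COLT*.

Cesa-Bianchi, N., P. Gaillard, G. Lugosi and G. Stoltz (2012). Mirror descent meets fixed share (and feels no regret). *NIPS*.

Cesa-Bianchi, N. and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.

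Cover, T. and J. Thomas (2006). *Elements of Information Theory*, 2nd ed. Wiley.

Herbster, M. and M. Warmuth (2001). Tracking the best linear predictor. *Journal of Machine Learning Research* 1, 281–309.

Lacoste-Julien, S., M. Schmidt and F. Bach (2012). A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.

Lehrer, E. (1988). Repeated games with stationary bounded recall strategies. *Journal of Economic Theory* 46, 130–144.

Lehrer, E. and E. Solan (2009). Approachability with bounded memory. *Games and Economic Behavior* 66, 995–1004.

Peng, B. and A. Rubinstein (2023). Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673.

Peng, B. and F. Zhang (2023). Online prediction in sub-linear space. *SODA*.

Schlag, K. and A. Zapechelnyuk (2009). Decision making in uncertain and changing environments. Working Paper 1160, Universitat Pompeu Fabra. See also their Dynamic benchmark targeting, *Journal of Economic Theory* 169 (2017), 145–169.

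Schneider, J. and K. Vodrahalli (2024). Online learning with bounded recall. *ICML*, PMLR 235, 43791–43803.

Yang, S., W. Yang and L. Zhang (2026). Strongly adaptive online learning achieves uniform discounted regret. arXiv:2610.39292.

Zapechelnyuk, A. (2008). Better-reply dynamics with bounded recall. *Mathematics of Operations Research* 33, 869–879.
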